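# Expressive Graph Representation with ReLU and Sum Aggregation Takes Linear Depth on Continuous Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) that sums a suitable polynomial transformation over each neighborhood reproduces one round of the Weisfeiler-Lehman (WL) test per layer, even on continuous attributes. In practice the transformation is a ReLU network, and its sum is not injective. We determine, up to a constant factor, how many layers this costs. We consider connected graphs with at most $n$ nodes and attributes in $[0,1]^d$, messages that depend only on their sender, and ReLU perceptrons of unrestricted size. Matching even one WL round exactly requires $\Omega(n)$ layers, while $10n$ layers of embedding dimension $2nd+1$ match all rounds. The lower bound holds on 3-regular graphs of logarithmic diameter, so it is not caused by a small receptive field. On these graphs, allowing a single intermediate sum over all nodes reduces the depth for one round to $O(\log^3 n)$.

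## 1 Introduction

A GNN represents a node by repeatedly merging its embedding with an aggregate of the embeddings of its neighbors. Its ability to tell nodes or graphs apart is bounded by the WL test, and injective layers attain this bound [12, 16]. The analysis of the graph isomorphism network (GIN) in [16] assumes countably many possible attributes. Many applications have real-valued ones.

For real attributes, Mao, Yao and Luo [11] proposed summing a continuous transformation of the neighbors and concatenating the result with the node's own embedding. Their model, ExpGNN, has a fixed polynomial variant and a learnable variant built from ReLU multi-layer perceptrons (MLPs). The learnable variant is justified by universal approximation, but approximation does not preserve injectivity. A ReLU network $\Phi$ is affine near almost every point $c$, so $\Phi(c+t)+\Phi(c-t)=2\Phi(c)$ for small $t$ [2]. Later layers may recover what an earlier layer loses, since each node retains its own attribute. The cost of using ReLU is therefore a question about depth.

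This paper answers that question. Near a typical constant input on a regular graph, a ReLU network sees other nodes only through the graph Laplacian of the attributes. Undoing the Laplacian can take linearly many layers, even when all nodes are close together. In the other direction, a network can remove the attributes one order of magnitude at a time. Each removal exposes new differences between nodes, and these differences pay for the layers it uses.

The contributions are the following, for connected graphs with attributes in $[0,1]^d$ and MLPs of unrestricted size. (1) For infinitely many $n$, matching one WL round takes more than $n/8$ layers on a 3-regular graph with $n$ nodes and diameter at most $2\log_2 n$. (2) On graphs with at most $n$ nodes, $10n$ layers match all rounds and compute every continuous piecewise linear WL-invariant function exactly. (3) With one intermediate global sum, $K+O(MD^2\log n)$ layers match $K$ rounds at maximum degree $M$ and diameter $D$.

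## 2 Preliminaries

Graphs $G=(V,E)$ are finite, simple, undirected and connected, with attributes $X:V\to[0,1]^d$. Let $\mathcal G_n$ be the set of attributed graphs with at most $n$ nodes. We write $\mathcal N(v)$ for the neighborhood of $v$, $A$ for the adjacency matrix, and $\Lambda$ for the Laplacian, so that $\Lambda f(v)=\sum_{w\in\mathcal N(v)}(f(v)-f(w))$. The indicator of $S\subseteq V$ is $1_S$, and $f^+=\max(f,0)$.

**The WL test.** The colors of a node are $c_0(v)=X(v)$ and
$$c_{k+1}(v)=\big(c_k(v),\{\!\{c_k(w):w\in\mathcal N(v)\}\!\}\big).$$
One round thus refines a partition of the nodes by their numbers of neighbors in each class. A partition $P$ is *equitable* if this refinement leaves it unchanged. Repeated refinement of any partition ends at its coarsest equitable refinement. For equitable $P$, the space $\mathbb R^P\subseteq\mathbb R^V$ of vectors constant on classes is invariant under $A$ [9]. Since $A$ is symmetric, it commutes with the orthogonal projection onto $\mathbb R^P$.

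**Graph neural networks.** A map is *piecewise linear* (PL) if it is continuous and has finitely many polyhedral affine pieces. The PL maps between Euclidean spaces are exactly the maps computed by ReLU MLPs [3]. A *PL network* with $L$ layers is the learnable model of [11]: $H^{(0)}=X$ and
$$H^{(k+1)}(v)=f_C^{(k)}\Big(H^{(k)}(v),\sum_{w\in\mathcal N(v)}\Phi^{(k)}\big(H^{(k)}(w)\big)\Big),\qquad H_G=\sum_{v\in V}\Phi_R\big(H^{(L)}(v)\big).\tag{1}$$
The maps $f_C^{(k)}$, $\Phi^{(k)}$ and $\Phi_R$ are arbitrary PL maps.

**Expressive capability.** A network *matches $K$ rounds on nodes* of a class of attributed graphs if any two nodes with equal final embeddings, possibly in different graphs, have equal colors $c_K$. It *matches $K$ rounds on graphs* if any two graphs with equal $H_G$ have equal multisets of colors $c_K$. One choice of weights must serve the entire class.

## 3 Methods

### 3.1 Linear depth is necessary

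The following lemma describes what a PL network sees when the attributes are close together.

**Lemma 1.** *Fix a PL network with $L$ layers. There are an open interval $I\subset(0,1)$, affine maps $\varphi,\varphi_R$ and functions $\alpha,\alpha_R$ with the following property. On every 3-regular graph with attributes $X(v)=(x(v),0,\dots,0)$, where $x(v)\in I$,*
$$H^{(L)}(v)=\varphi(x(v))+\alpha(b_L(v)),\qquad \Phi_R(H^{(L)}(v))=\varphi_R(x(v))+\alpha_R(b_L(v)).$$
*Here $b_k$ are the WL colors obtained from the initial labels $b_0=\Lambda x$.*

We apply the lemma to two inputs whose Laplacians take linearly many WL rounds to distinguish.

**Theorem 1.** *Let $n=2^{j+2}-2$ with $j\ge2$. There is a 3-regular graph with $n$ nodes and diameter at most $2\log_2 n$ on which every PL network with at most $n/8$ layers has two inputs $X,X'$ such that:*

1. *some node receives equal embeddings, although the largest first coordinate among its neighbors' attributes differs;*
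2. *the graph embeddings are equal, although the multisets of attributes differ.*

Thus a single layer of max aggregation already takes $\Omega(n)$ layers of sum aggregation to reproduce exactly. The proofs are in Section A.1 of the supplementary material.

### 3.2 Linear depth is sufficient

**Theorem 2.** *For all $n,d\ge1$, there is a PL network with $10n$ layers that matches all WL rounds on nodes and on graphs of $\mathcal G_n$. Its hidden embeddings, messages and graph embedding have dimension $2nd+1$.*

Together with Theorem 1, this shows that the least depth matching $K$ rounds on $\mathcal G_n$ is $\Theta(n)$, uniformly in $K\ge1$ and $d\ge 1$.

The proof, in Sections A.2 to A.4, has three steps.

1. A compactness argument allows the weights to depend on the input, provided that attributes may contain infinitesimals of several orders.
2. Every attribute value is expressed as the sum over all nodes of a feature of depth $7n$.
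3. These sums are distributed to all nodes and used as thresholds, which makes the attributes discrete.

The second step is the main difficulty. There can be $n$ orders of magnitude, and removing one may require communication across the whole graph, which suggests quadratic depth. We show that a removal using $r$ layers forces $\Omega(r)$ new classes in an equitable partition. The total is therefore linear.

**Corollary 1.** *Let $F$ be a vector-valued node function on $\mathcal G_n$ that is PL in $X$ for each fixed graph and node, and equal on nodes whose colors agree in all rounds. Then a PL network with $10n$ layers computes $F$ exactly. Likewise, every PL WL-invariant graph function on $\mathcal G_n$ is a PL function of the graph embedding in Theorem 2.*

In particular, on $\mathcal G_n$, a ReLU network of any depth with sum, mean or max aggregation can be replaced by $10n$ layers of Eq. (1).

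### 3.3 The roles of AGGREGATE and COMBINE

**AGGREGATE function.** A PL network *with one global sum* has a single layer in which $f_C^{(k)}$ also receives $\sum_{w\in V}\Psi(H^{(k)}(w))$, for a PL map $\Psi$.

**Theorem 3.** *Let $M,D\ge1$ and $K\ge0$. On the graphs of $\mathcal G_n$ with maximum degree at most $M$ and diameter at most $D$, a PL network with one global sum matches $K$ rounds on nodes and on graphs using*
$$K+1+4D(MD+1)(\lfloor\log_2 n\rfloor+1)$$
*layers.*

For one round on the graphs of Theorem 1, this is $O(\log^3 n)$. Every node there hears from every other node after $O(\log n)$ local layers. What takes linear depth is obtaining an exactly common reference value.

**COMBINE function.** Theorem 2 relies on the concatenation in Eq. (1). GIN instead uses
$$H^{(k+1)}(v)=\mathrm{MLP}^{(k)}\Big((1+\epsilon_k)H^{(k)}(v)+\sum_{w\in\mathcal N(v)}H^{(k)}(w)\Big).$$

**Proposition 1.** *For every ReLU GIN of any depth with all $\epsilon_k\ne-5$, there are two attribute assignments on $K_{4,4}$ that one WL round distinguishes, but that give the same multiset of embedding sequences $(H^{(0)}(v),\dots,H^{(L)}(v))$.*

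Hence, for these ReLU models, the advantage over GIN asserted in [11] does hold once ExpGNN is deep enough.

## 4 Related Work

**Injective aggregation.** Besides [11], injective sums on bounded-size multisets of real vectors have been built from polynomials [7] and from analytic activations [2]. Those works use dimension counting to obtain the bound $2nd+1$, as we do. Amir et al. [2] proved that PL sums are not injective, and their local affinity argument is the starting point of Lemma 1. Davidson and Dym [6] showed that $K$ ReLU layers separate $K$-round colors poorly, and introduced biases adapted to the minimum and maximum of a multiset. Sverdlov et al. [15] match the WL test on real attributes with $n$ layers of a sorting-based aggregator. Theorems 1 and 2 keep the plain sum and determine the depth it needs.

**Depth and choice of aggregator.** On discrete attributes, ReLU networks can simulate the WL test round by round [1, 12]. The communication bounds of Loukas [10] trade depth against width, whereas Theorem 1 holds at every width. Rosenbluth et al. [13] separated sum from max aggregation on graphs of unbounded size. Geerts et al. [8] introduced the language of terms used below and asked whether it expresses the neighborhood maximum. For ReLU, Theorem 1 gives a negative answer even at degree three with bounded attributes. Global sums were studied for discrete attributes by Barceló et al. [4].

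**Proof techniques.** The twist in the lower bound follows the idea of Cai, Fürer and Immerman [5]. Exact averaging by a polynomial in a graph matrix comes from finite-time consensus [14]. The passage to infinitesimals is a standard ultrafilter argument.

## 5 Conclusion

On connected graphs with bounded continuous attributes, the networks of Eq. (1) need $\Theta(n)$ layers to match the WL test, whether one round or all rounds are required. The results concern exact real arithmetic. The inputs in Theorem 1 differ by very small amounts, and the upper bounds do not control the internal size of the MLPs. We leave open the best constant, and whether linear depth can be achieved with polynomially many parameters.

---

# Supplementary Material

## A Proofs

### A.1 The lower bound

**Proof of Lemma 1.** We first treat one PL map and then the whole network.

**1. One PL map.** Let $F$ be a PL map and $\varphi$ a PL curve in its domain. We claim that for all but finitely many $c$, both $\varphi$ and $F\circ\varphi$ are affine near $c$, and
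$$F(\varphi(t)+e)=F(\varphi(t))+\beta(e)\tag{2}$$
for all $t$ near $c$ and all small $e$, with $\beta$ independent of $t$.

Choose a finite hyperplane arrangement such that $F$ is affine on each closed cell. Exclude the breakpoints of $\varphi$, and the values at which an affine piece of $\varphi$ meets a hyperplane that does not contain it. For any other $c$, every hyperplane meeting a small ball around $\varphi(c)$ contains the local piece of the curve. For fixed small $e$, the points $\varphi(t)$ and $\varphi(t)+e$, with $t$ near $c$, therefore lie in one closed cell. Since $F$ is affine there, the claim follows.

**2. The network.** Define the responses to constant attributes by
$$\varphi_0(t)=(t,0,\dots,0),\qquad \mu_k=\Phi^{(k)}\circ\varphi_k,\qquad \varphi_{k+1}=f_C^{(k)}(\varphi_k,3\mu_k).$$
Choose $c\in(0,1)$ at which step 1 applies to all the pairs $(\Phi^{(k)},\varphi_k)$, $(f_C^{(k)},(\varphi_k,3\mu_k))$ and $(\Phi_R,\varphi_L)$.

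Put $\xi_k(v)=H^{(k)}(v)-\varphi_k(x(v))$, so $\xi_0=0$. PL maps are Lipschitz, so all deviations below are uniformly small when $x$ takes values in a short interval $I$ around $c$. By Eq. (2) and the affinity of $\mu_k$, the sum received by $v$ is
$$3\mu_k(x(v))-\Lambda x(v)\,\mu_k'(c)+\sum_{w\in\mathcal N(v)}\beta_k(\xi_k(w)).$$
Applying Eq. (2) to $f_C^{(k)}$ shows that $\xi_{k+1}(v)$ is a fixed function of $\xi_k(v)$, $\Lambda x(v)$ and $\{\!\{\xi_k(w):w\in\mathcal N(v)\}\!\}$. By induction, $\xi_k(v)$ is a function of $b_k(v)$. One more application of Eq. (2) handles $\Phi_R$. ∎

**Proof of Theorem 1.**

**1. The graph.** Let $m=2^j$. Join the roots of two complete binary trees of depth $j-1$, and call the leaves $s_1,\dots,s_m$. Add two paths $u_1^+\cdots u_m^+$ and $u_1^-\cdots u_m^-$. Join $s_i$ to $u_i^+$ and $u_i^-$, and add the edges $u_1^+u_1^-$ and $u_m^+u_m^-$. The graph is 3-regular, has $4m-2=n$ nodes, and has diameter at most $2j+1\le2\log_2n$.

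**2. The attributes.** Let $a_0=-1$, $a_1=1$ and $a_{i+1}=3a_i-a_{i-1}$. This sequence is increasing, so $a_i>0$ for $i\ge1$. Define
$$g(u_i^\pm)=\pm a_i,\qquad \tilde g(u_i^\pm)=\pm a_{m+1-i},$$
and let both functions vanish on the tree. Then $\Lambda g$ vanishes except at $u_m^\pm$, where it takes opposite values. The same holds for $\Lambda\tilde g$ at $u_1^\pm$. Take $c\in I$ from Lemma 1 and $\varepsilon>0$ so small that
$$x=c+\varepsilon(\tilde g+g),\qquad x'=c+\varepsilon(\tilde g-g)$$
take values in $I$.

**3. The colors.** Let $b_k,b'_k$ be the colors obtained from $\Lambda x,\Lambda x'$. For $0\le k\le m/2-1$ we claim:

- $b_k=b'_k$ on the tree;
- $b_k(u_i^\pm)=b'_k(u_i^\pm)$ for $i\le m-1-k$;
- $b_k(u_i^\pm)=b'_k(u_i^\mp)$ for $i\ge k+2$.

All three statements hold for $k=0$. For the stated $k$, the two ranges cover every $i$. Hence each $s_i$ sees the same multiset of colors in both inputs, and the first statement passes to $k+1$. The second and third pass to $k+1$ because the path neighbors of a node in the new range lie in the old range, and its remaining neighbor lies in the tree.

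**4. The embeddings.** If $L\le n/8$, then $L\le m/2-1$. Since $x(s_i)=x'(s_i)$, Lemma 1 gives $s_i$ equal embeddings. Its largest neighboring attribute is $c+\varepsilon(a_{m+1-i}+a_i)$ in one input and $c+\varepsilon|a_{m+1-i}-a_i|$ in the other.

The multisets of $b_L$ and $b'_L$ agree, and $\sum_vx(v)=\sum_vx'(v)=nc$. Lemma 1 therefore gives equal graph embeddings. The attribute multisets differ because $\sum_v|x(v)-c|>\sum_v|x'(v)-c|$. ∎

### A.2 Terms and infinitesimal attributes

A *term* is built from the constant $1$ and the attribute coordinates $X[1],\dots,X[d]$ by real linear combinations, pointwise maxima, and the operator $A$. Its *depth* is the largest number of nested applications of $A$. Any finite set of terms of depth at most $L$, where $L\geq1$, is computed by a PL network with $L$ layers: after layer $k$, store all subterms of depth at most $k$.

Let $\Gamma=\mathbb R^p$ with the lexicographic order and a distinguished positive element $1$. Terms and WL colors also make sense when attribute entries are elements of $\Gamma$ between $0$ and $1$. We call such inputs *$\Gamma$-attributed*.

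We compare two inputs in one of two ways.

- In the *node comparison*, nodes $v,v'$ are given. The inputs *agree* on a term if its values at $v,v'$ coincide. They are *$K$-equivalent* if $c_K(v)=c_K(v')$.
- In the *graph comparison*, the inputs agree on a term if its sums over all nodes coincide. They are $K$-equivalent if their multisets of colors $c_K$ coincide.

The next two lemmas apply to both comparisons.

**Lemma 2.** *Fix two graphs, a comparison, an integer $K$ and a set $\mathcal T$ of terms. Suppose that, for every $\Gamma$, any two $\Gamma$-attributed inputs on these graphs that agree on $\mathcal T$ are $K$-equivalent. Then some finite subset of $\mathcal T$ has this property for all real inputs.*

*Proof.* Pairs of real inputs form a cube $[0,1]^N$. Let $Y$ be the set of inequivalent pairs, and $Z_\tau$ the set of pairs that agree on $\tau$. If the conclusion fails, the sets $Y$ and $Z_\tau$, $\tau\in\mathcal T$, have the finite intersection property. Let $\mathcal U$ be an ultrafilter on the cube containing them.

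Identify two affine functions on the cube if they coincide on a member of $\mathcal U$, and order them by comparison on a member of $\mathcal U$. The result is a finite-dimensional totally ordered real vector space $\Gamma$. Any such space is isomorphic to a lexicographic $\mathbb R^p$: its positive cone lies on one side of a hyperplane, and one continues by induction inside that hyperplane.

The coordinate functions and the constant function $1$ give two $\Gamma$-attributed inputs. By induction on terms, the $\Gamma$-value of a term at a node is represented by an affine function that equals its real value on a member of $\mathcal U$. So these inputs agree on $\mathcal T$.

Whether two inputs are $K$-equivalent depends only on which attribute entries are equal. The real pairs with the same equalities as our $\Gamma$-attributed pair form a member of $\mathcal U$, which meets $Y$. Hence the $\Gamma$-attributed pair is inequivalent, a contradiction. ∎

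From now on, the real coefficients of a term may depend on the $\Gamma$-attributed inputs under consideration.

We will repeatedly use the following identity. Let $\delta>0$, and let $S$ consist of the nodes of a set $R$ that have exactly $m_B$ neighbors in $B$, for each $B$ in a given list of sets. Then
$$\delta1_S=\Big(\delta1_R-\sum_B\big|A(\delta1_B)-m_B\,\delta1_R\big|\Big)^+.\tag{3}$$

**Lemma 3.** *Suppose two $\Gamma$-attributed inputs agree on all terms of depth at most $t+K$. Suppose also that every attribute entry of either input is the value, at all nodes of both graphs, of a term of depth at most $t$. Then the inputs are $K$-equivalent.*

*Proof.* Work on the disjoint union. Let $\delta$ be the minimum of $1$ and all positive differences between attribute entries. The constant $\delta$ is given by a term of depth at most $t$. For each attribute vector $a$ that occurs, $(\delta-\sum_i|X[i]-a_i|)^+$ is $\delta$ times the indicator of $\{X=a\}$. By Eq. (3), $\delta1_S$ is given by a term of depth at most $t+K$ for every color class $S$ of round $K$. Agreement on these terms is $K$-equivalence. ∎

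**Levels and masks.** Fix one $\Gamma$-attributed graph. Let $\mathcal F_t$ be the real vector space of functions $V\to\Gamma$ given by terms of depth at most $t$. Write such a function as $f=(f^1,\dots,f^p)$ with $f^j\in\mathbb R^V$.

The *level* of $f\neq0$ is the first $j$ with $f^j\ne0$, and this $f^j$ is its *leading vector*. Levels of elements of $\Gamma$ are defined in the same way, and zero has infinite level. A higher level means an infinitely smaller magnitude. If $f$ has level at least $j$, we call $f^j$ its *$j$-profile*. Taking $j$-profiles commutes with linear combinations, maxima and $A$.

A *$j$-mask* of $S\subseteq V$ is a function $e$ that vanishes off $S$ and whose values on $S$ are all positive and of level at most $j$. A $j$-mask is also a $j'$-mask for every $j'\ge j$. If $f$ has level at least $j$, then for a sufficiently large real $\kappa$,
$$f1_S=\max(\min(f,\kappa e),-\kappa e).\tag{4}$$
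So a mask lets us restrict $f$ to $S$ without adding depth.

### A.3 Attribute values are sums of features of linear depth

**Lemma 4.** *In a $\Gamma$-attributed graph with at most $n$ nodes, every attribute entry equals $\sum_v f(v)$ for some $f\in\mathcal F_{7n}$.*

*Proof.* These sums form a subspace of $\Gamma$. If it misses an entry of the coordinate $x=X[i]$, there is a linear map $\psi:\Gamma\to\mathbb R$ with $\psi\circ x\ne0$ and
$$\sum_v\psi(f(v))=0\qquad\text{for all }f\in\mathcal F_{7n}.\tag{5}$$

Call $(P,f)$ a *state* if:

- $P$ is an equitable partition;
- $f\in\mathcal F_{7|P|}$ and $\psi\circ f\ne0$;
- every class of $P$ has a mask in $\mathcal F_{7|P|}$ for the level of $f$.

The coarsest equitable partition $P$, with $f=x$, is a state. Indeed, Eq. (3) with $\delta=1$ gives its class indicators at depth less than $|P|$, and these are masks because $0\le x\le1$. We show that every state yields a state with more classes. This is impossible, since $|P|\le n$.

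**1. Averaging along classes.** Fix a state, and put $t=7|P|$ and $z=\psi\circ f$. A *class walk* is a sequence $C_0,\dots,C_\ell$ of classes in which consecutive classes are joined by an edge. Its operator first restricts to $C_0$. For $i=1,\dots,\ell$, it then applies $A$, restricts to $C_i$, and divides by the number of neighbors that a node of $C_i$ has in $C_{i-1}$.

This operator maps $1_{C_0}$ to $1_{C_\ell}$. By Eq. (4), it costs depth $\ell$ on functions of level at least that of $f$. If $C_0=C_\ell=C$, it is a nonnegative $C\times C$ matrix with row sums $1$, and its entries vanish for nodes at distance greater than $\ell$. Its column sums are constant by equitability, so they also equal $1$.

**2. A new function.** By Eqs. (4) and (5), $z$ has sum zero on every class. Since $z\ne0$, it is nonconstant on some class. Let $r$ be the smallest distance between two nodes that lie in one class and have different $z$-values. Choose such nodes $u,w$, in a class $C$, and put $q=\lceil r/2\rceil$.

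We have $q\le|P|$. To see this, note that connectivity and equitability put every node within distance $|P|-1$ of $C$. Replace each interior node of a path from $u$ to $w$ by a node of $C$ within that distance. Consecutive nodes of the resulting sequence are at distance at most $2|P|-1$, and some consecutive pair has different $z$-values. Hence $r\le2|P|-1$.

By traversing a tree of classes, we obtain a closed class walk at $C$ that has length $2(q-1)<r$ and visits $q$ distinct classes. Let $W$ be its operator. The minimality of $r$ gives $Wz=z1_C$.

Let $T$ be the operator of the class walk along a shortest path from $u$ to $w$. It is doubly stochastic and $T_{wu}>0$, so
$$2\langle z1_C,\;z1_C-Tz\rangle=\sum_{a,b\in C}T_{ab}(z(a)-z(b))^2>0.$$
Define
$$f'=(W-TW)f\in\mathcal F_{t+4q}.$$
Then $\psi\circ f'=z1_C-Tz\ne0$. Let $j$ be the level of $f'$, which is at least that of $f$. Let $y$ be its leading vector, which is supported on $C$.

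**3. The new function forces at least $q$ new classes.** Let $P'$ be the coarsest equitable refinement of $P$ with $y\in\mathbb R^{P'}$, and put $s=|P'|-|P|$. At most $s$ classes of $P$ are split in $P'$. We claim that $s\ge q$.

Otherwise, the walk defining $W$ visits a class that is not split. Each step of the walk preserves $\mathbb R^{P'}$. A vector of $\mathbb R^{P'}$ therefore becomes constant on that class when the walk reaches it, and remains constant on each later class. So $W$ maps $\mathbb R^{P'}$ to multiples of $1_C$, and $W-TW$ vanishes on $\mathbb R^{P'}$.

The orthogonal projection $\Pi$ onto $\mathbb R^{P'}$ commutes with $A$ and with restriction to classes of $P$. Consequently
$$y=\Pi y=\Pi(W-TW)f^j=(W-TW)\Pi f^j=0,$$
a contradiction.

**4. A constant profile on $C$.** Let $U_i$ be the set of $j$-profiles of functions in $\mathcal F_{t+4q+i}$ of level at least $j$. These are increasing vector spaces, closed under maxima and under restriction to classes of $P$. Moreover, $AU_i\subseteq U_{i+1}$ and $y,|y|\in U_0$. We claim that $1_C\in U_{2s}$.

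Suppose some class of $P$ is not split. A shortest class walk from $C$ to such a class has length at most $s$. Its operator maps $|y|\in\mathbb R^{P'}$ to a positive constant on that class. The reversed walk then gives a positive multiple of $1_C$.

Suppose instead that every class is split. Then $|P|\le s$, so $\dim\mathbb R^{P'}\le2s$. By the Perron-Frobenius theorem, the largest eigenvalue of $A$ is simple and has a positive eigenvector $\pi$. Its projection onto $\mathbb R^P$ is a nonzero eigenvector for the same eigenvalue, so $\pi\in\mathbb R^P$. On $\mathbb R^{P'}$, the orthogonal projection onto $\pi$ is a polynomial in $A$ of degree less than $2s$. Applying it to $|y|$ and restricting to $C$ gives a positive multiple of $1_C$.

**5. Masks for $P'$.** Let $Q_0$ be $P$ with $C$ split according to the values of $y$, and let $Q_{i+1}$ be the one-round refinement of $Q_i$. Then $Q_s=P'$. Call a class *new* if it is not a class of $P$. We prove by induction that $1_S\in U_{2s+i}$ for every new class $S$ of $Q_i$.

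For $i=0$, use $(1_C-\kappa|y-a1_C|)^+$, where $a$ is the value of $y$ on $S$ and $\kappa$ is large.

For the induction step, it suffices to treat $S\in Q_{i+1}$ properly contained in $R\in Q_i$. Neighbor counts in classes of $P$ are constant on $R$. So $S$ is determined inside $R$ by neighbor counts in new classes of $Q_i$, and $R$ is adjacent to such a class $B$.

If $R$ is new, then $1_R\in U_{2s+i}$. Otherwise, let $\hat B\in P$ contain $B$. All parts of $\hat B$ in $Q_i$ are new, so $1_{\hat B}\in U_{2s+i}$. Restricting $A1_{\hat B}$ to $R$ gives a positive multiple of $1_R$ in $U_{2s+i+1}$. In either case, Eq. (3) gives $1_S\in U_{2s+i+1}$.

Now let $S$ be a new class of $P'$, contained in $\hat S\in P$. There are $g,h\in\mathcal F_{t+4q+3s}$ with $j$-profiles $1_S$ and $1_{\hat S}$. Then $(2g-h)^+1_{\hat S}$ is a $j$-mask of $S$. Classes that were not split keep their masks. By step 3,
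$$t+4q+3s\le t+7s=7|P'|.$$
Thus $(P',f')$ is a state with more classes. ∎

### A.4 The upper bound

**Lemma 5.** *Let $h,F$ be vector-valued PL maps on a finite disjoint union $\Omega$ of cubes. If $h(a)=h(b)$ implies $F(a)=F(b)$, then $F=g\circ h$ for a PL map $g$ defined on the whole target space of $h$.*

*Proof.* The hypothesis defines $g$ on $h(\Omega)$. Its graph $(h,F)(\Omega)$ is a finite union of polytopes, each projecting injectively to the first factor. So $g$ is affine on each of finitely many polytopes covering $h(\Omega)$. Triangulate a large cube so that these polytopes are subcomplexes. Assign zero to the remaining vertices and extend affinely on each simplex. Finally, precompose with coordinatewise clipping to the cube. ∎

**Proof of Theorem 2.**

**1. Common constants.** Consider $\Gamma$-attributed graphs $G,G'$ with at most $n$ nodes that agree, in either comparison, on all terms of depth at most $10n$.

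Every term is bounded on both graphs by a real multiple of $1$. The indicator of degree $m$ is the term $(1-|A1-m|)^+$. By Eq. (4), we can therefore multiply a term by the degree. Hence $\Lambda$ can be applied on both graphs at a cost of one unit of depth.

Let $\gamma$ be an attribute entry of $G$. By Lemma 4, $\gamma=\sum_{v\in V}f(v)$ for a term $f$ of depth at most $7n$. Choose a polynomial $\rho$ of degree less than $n$ that equals $|V|$ at zero and vanishes at the nonzero Laplacian eigenvalues of $G$. The term $\tau=\rho(\Lambda)f$ has depth less than $8n$ and equals $\gamma$ everywhere on $G$.

The term $(\mathrm{Id}+A)^{n-1}|\Lambda\tau|$ has depth less than $9n$ and vanishes on $G$. At every node of $G'$, its value is a combination with positive coefficients of all values of $|\Lambda\tau|$. Agreement forces $\Lambda\tau=0$ on $G'$, so $\tau$ is constant there. Agreement on $1$ and $\tau$ shows that this constant is $\gamma$. The same argument applies to the entries of $G'$.

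**2. One network for all inputs.** By Lemma 3 with $t=8n$, the inputs are $2n$-equivalent. There are finitely many pairs of underlying graphs and finitely many comparisons. Lemma 2 gives one finite set of terms of depth at most $10n$ such that real inputs agreeing on this set are $2n$-equivalent.

Compute these terms with a $10n$-layer network and let $\Phi_R$ be the identity. Refinement on a disjoint union with at most $2n$ nodes stabilizes within $2n$ rounds. So this network matches all rounds.

**3. The dimension.** At any layer, the embeddings arising from $\mathcal G_n$ form a finite union of polytopes of dimension at most $nd$. Their differences lie in finitely many linear subspaces of dimension at most $2nd+1$. A generic linear map to $\mathbb R^{2nd+1}$ is injective on each of these subspaces, and hence on the set of embeddings. By Lemma 5, it has a PL inverse on that set, which the subsequent PL maps can absorb.

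The same argument applies to the neighborhood sums and to $H_G$. In those cases, the linear map is moved inside the sum. ∎

**Proof of Corollary 1.** By Theorem 2, equal embeddings imply equal values of $F$. Apply Lemma 5, with one cube for each graph or each graph with a chosen node. For node functions, absorb $g$ into the last COMBINE map. ∎

### A.5 One global sum

Put $t_*=4D(MD+1)(\lfloor\log_2n\rfloor+1)$.

**Lemma 6.** *If the graph has maximum degree at most $M$ and diameter at most $D$, then Lemma 4 holds with $\mathcal F_{t_*}$ in place of $\mathcal F_{7n}$.*

*Proof.* Suppose otherwise, and choose $x,\psi$ as before, with Eq. (5) holding on $\mathcal F_{t_*}$. Write $\hat A=\mathrm{Id}+A$, and let $\mathcal N[S]$ consist of $S$ and its neighbors.

A *state* now consists of a function $f$ with $\psi\circ f\ne0$ and sets $C_0,\dots,C_D$. We require that $f$ is supported on $C_D$, that $C_i\subseteq\mathcal N[C_{i-1}]$ for $i\ge1$, and that all these sets have masks for the level of $f$. The depth of a state is the depth needed for $f$ and these masks. Its *potential* is
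$$\sum_{i=1}^D\ \max_{u\in C_{i-1}}|\mathcal N[\{u\}]\cap C_i|,$$
which lies between $D$ and $(M+1)D$.

The choice $f=x$, $C_i=V$ is a state of depth zero. We show that any state of depth at most $t_*$ admits a move that adds depth at most $4D$. The move either at least halves $|C_0|$, or keeps $C_0$ and lowers the potential.

**1. Splitting $C_D$.** The $C_D\times C_D$ submatrix $N$ of $\hat A^D$ is symmetric and has positive entries. Let $\lambda$ be its largest eigenvalue and $\pi$ a positive eigenvector for it. Put $f'=\lambda f-Nf$, extended by zero off $C_D$.

The vector $\psi\circ f$ is nonzero and has sum zero, so it is not a multiple of $\pi$. Since $\lambda$ is simple, $\psi\circ f'\ne0$. Let $j$ be the level of $f'$. Its leading vector $y$ is orthogonal to $\pi$ and therefore takes both signs.

The function $h=\hat A^D|f'|$ has a positive $j$-profile everywhere. For small $\theta>0$, $(f'-\theta h)^+$ is a $j$-mask of $\{y>0\}$. So far we have used depth $2D$.

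If $e$ is a $j$-mask of a set $S$, then $\hat Ae$ masks $\mathcal N[S]$, and $(h-\kappa e)^+$ masks $V\setminus S$ for large $\kappa$. Minima of masks give intersections. In particular, we have split $C_D$ into two nonempty masked sets. Choose $w$ with $\psi(f'(w))\ne0$, and let $B_D$ be the part that does not contain $w$.

**2. The move.** Define $B_{i-1}=C_{i-1}\cap\mathcal N[B_i]$ for $i=D,\dots,1$. These sets are nonempty and satisfy $B_i\subseteq\mathcal N[B_{i-1}]$. Their masks cost depth $D$.

If $B_0\ne C_0$, let $C'_0$ be the smaller of $B_0$ and $C_0\setminus B_0$, and put $C'_i=\mathcal N[C'_{i-1}]$. Then $C'_D=V$, so these sets and $f'$ form a state with $|C'_0|\le|C_0|/2$.

If $B_0=C_0$, choose nodes $w_l\in C_l$ with $w_D=w$ and consecutive nodes equal or adjacent. Let $i\ge1$ be the first index with $w_i\notin B_i$. Put
$$C'_l=B_l\quad(l<i),\qquad C'_i=(C_i\setminus B_i)\cap\mathcal N[C'_{i-1}],\qquad C'_l=C_l\cap\mathcal N[C'_{l-1}]\quad(l>i).$$
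Then $w_l\in C'_l$ for all $l$, so these sets and $f'1_{C'_D}$ form a state with $C'_0=C_0$. No summand of the potential increases. The $i$th summand decreases, because every node of $B_{i-1}$ has a node of $B_i$ in its closed neighborhood.

In either case, the new masks cost at most $D$ further units of depth.

**3. Counting moves.** At most $\lfloor\log_2n\rfloor$ moves halve $|C_0|$, and at most $MD$ other moves occur in a row. So it is impossible to make $(MD+1)(\lfloor\log_2n\rfloor+1)$ moves. The definition of $t_*$ allows that many, a contradiction. ∎

**Proof of Theorem 3.** Extend the terms by allowing $\sum_{v\in V}f(v)$, for an ordinary term $f$ of depth at most $t_*$, as a new atom of depth $t_*+1$. Any finite set of extended terms is computed by a network whose only global sum is in layer $t_*+1$. The proofs of Lemmas 2 and 3 apply unchanged.

Suppose two $\Gamma$-attributed inputs agree on all extended terms of depth at most $t_*+1+K$. By Lemma 6, every attribute entry of either input is the value of a new atom on that input. This atom is constant on each graph, and agreement on it and on $1$ makes the two constants equal. Lemma 3 gives $K$-equivalence. Applying Lemma 2 to each pair of underlying graphs and each comparison completes the proof. ∎

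### A.6 GIN

**Proof of Proposition 1.** Let $\varphi_k(t)$ be the embedding after $k$ layers on $K_{4,4}$ with constant attribute $(t,0,\dots,0)$. Choose $c\in(0,1)$ near which all $\varphi_k$ are affine.

Let $z$ have sum zero on each side, and give $v$ the attribute $(c+\eta z(v),0,\dots,0)$ for a small $\eta>0$. If $H^{(k)}(v)=\varphi_k(c+\eta m_kz(v))$, then the input to the next MLP is
$$(5+\epsilon_k)\,\varphi_k\Big(c+\eta m_k\frac{1+\epsilon_k}{5+\epsilon_k}z(v)\Big).$$
So the same form holds at layer $k+1$, with $m_{k+1}=m_k(1+\epsilon_k)/(5+\epsilon_k)$. Starting from $m_0=1$, every embedding of $v$ depends only on $z(v)$.

Take one assignment with sides $(1,1,-1,-1)$ and $(0,0,0,0)$, and another with $(1,-1,0,0)$ on both sides. They have the same multiset of values, hence the same multiset of embedding sequences. Only the first has a node whose neighbors all have equal attributes, so one WL round distinguishes them. ∎
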